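# Long-run and training-conditional coverage between IID and adversarial data

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods are asked to keep their empirical miscoverage near the nominal level on every data sequence, and to report sets whose coverage given the past is accurate when the data are regular. Recent work found the tradeoff between these goals for IID data and asked how it changes on the way from IID to adversarial data. We answer this question. We grade an arbitrary stream by a complexity $\Gamma_T$ that ranges from $\sqrt T$ for IID data to order $T$ for adversarial data. If the error count must stay within $B_t$ of its target, one algorithm, which knows nothing about the stream, has expected cumulative conditional coverage error at most $\sum_{t\le T}\alpha(1-\alpha)/(2B_t-3)+O(\mathbb E\Gamma_T)$. The bound has no logarithmic factors and requires no independence. Matching lower bounds give the Pareto frontier of jointly achievable rates. We also find the exact constant for the smallest time-uniform coverage error that a tight long-run constraint permits on IID data.

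## 1 Introduction

A model that issues prediction sets over a long deployment is judged in two ways. An auditor counts how often past sets have missed, and wants that frequency to be right whatever happened to the data. The next user cares about the probability that the current set will cover. A method can satisfy the auditor while serving every user poorly, for instance by alternating between sets that are far too large and far too small.

Online conformal prediction (Vovk et al., 2005; Gibbs and Candès, 2021) makes both goals precise. Fix $\alpha\in(0,1)$. At round $t$, an analyst holds a real-valued score function $s_t$, which may have been fitted to past data. The analyst chooses $q_t\in[-\infty,\infty]$, reports $\widehat C_t=\{z:s_t(z)\le q_t\}$, and observes the score $S_t=s_t(Z_t)$. Write $e_t(q)=\mathbf 1\{S_t>q\}$. For a nondecreasing sequence $B_t\ge2$, the long-run goal is that

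$$|D_t|\le B_t\quad\text{for all $t$ and all score sequences},\qquad D_t:=\sum_{s\le t}\big(e_s(q_s)-\alpha\big).\tag{LR}$$

Adaptive conformal inference (Gibbs and Candès, 2021) achieves (LR) with constant $B_t$.

The second goal concerns training-conditional coverage (Vovk, 2012). Let $\mathcal F_{t-1}$ be the information available before round $t$, let $F_t(q)=\mathbb P(S_t\le q\mid\mathcal F_{t-1})$, and put $p_t(q)=1-F_t(q)$. No method can keep $p_t(q_t)$ near $\alpha$ immediately after an unannounced change. We therefore use the cumulative criterion of Liang et al. (2026), the regret

$$R_T(q):=\sum_{t\le T}|p_t(q_t)-\alpha|.\tag{TC}$$

Angelopoulos et al. (2024) showed that decaying step sizes give long-run coverage together with convergence on IID data. The two goals do conflict, however. Gui et al. (2026) found a phase transition: keeping $|D_t|/t$ of order $t^{-a}$ is compatible with split conformal accuracy on IID data for $a\le1/2$, while tighter constraints force the coverage to oscillate. The preprint [T27] shows that a long-run exponent $a_{\rm lt}\in(1/2,1)$ permits a training-conditional exponent of exactly $1-a_{\rm lt}$, attained by an algorithm called BarrierCP. Liu (2026) also studies the price of hard coverage constraints. Without (LR), Liang et al. (2026) obtained the optimal regret, up to logarithmic factors, for independent data with change points or smooth drift.

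Section 6 of [T27] leaves open what happens between the two extremes. It asks for a formal description of a gradual transition from IID to adversarial data, for the Pareto frontier of jointly achievable rates, and for algorithms that attain it. This paper supplies all three.

We describe the transition as follows. A *reference with $N$ pieces* is a sequence of continuous CDFs $G_1,\dots,G_T$ that is constant on each of $N$ intervals partitioning $\{1,\dots,T\}$. With $\|\cdot\|$ the supremum norm, define the complexity of the stream by

$$\Gamma_T:=\inf\Big\{\sqrt{NT}+\sum_{t\le T}\|F_t-G_t\|\Big\},\tag{1}$$

where the infimum is over all $N$ and all references with $N$ pieces. The reference is chosen in hindsight, so $\Gamma_T$ is a random variable. It is defined for every stream, including one produced by an adversary who watches the analyst. The next proposition locates familiar models on this scale.

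**Proposition 1.** *Every stream has $\sqrt T\le\Gamma_T\le2T$. Moreover:*

1. *IID scores with a continuous CDF have $\Gamma_T=\sqrt T$, and deterministic scores have $\Gamma_T\ge T/2$.*
2. *If the $F_t$ are continuous and change at most $N-1$ times, then $\Gamma_T\le\sqrt{NT}$.*
3. *If the $F_t$ are continuous and $\sum_{t<T}\|F_{t+1}-F_t\|\le V$, then $\Gamma_T\le\sqrt T+2V^{1/3}T^{2/3}$.*
4. *If $\sum_{t\le T}\|F_t-G\|\le A$ for a continuous CDF $G$, then $\Gamma_T\le\sqrt T+A$.*

*Proof.* See Section A.1. ∎

The last case includes adversarial contamination, as well as scores from a model that converges while it is trained online.

Our main result is a single algorithm that satisfies (LR) and, on every stream and at every horizon, has

$$\mathbb ER_T\le\sum_{t\le T}\frac{\alpha(1-\alpha)}{2B_t-3}+C\,\mathbb E\Gamma_T.\tag{2}$$

Neither term can be improved in order, and the leading constant of the first is exact. Table 1 lists the consequences. Even without (LR), they remove the logarithmic factors and the independence assumption from the change-point and drift rates of Liang et al. (2026).

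| Class of streams | Minimax order of $\mathbb ER_T$ |
|---|---|
| IID | $T^{1-b}+\sqrt T$ |
| $N$ stationary pieces | $T^{1-b}+\sqrt{NT}$ |
| Total drift $V$ | $T^{1-b}+\sqrt T+V^{1/3}T^{2/3}$ |
| Total distance $A$ from one CDF | $T^{1-b}+\sqrt T+A$ |
| Arbitrary | $T$ |

*Table 1: Rates under (LR) with $B_t=2t^b$, for fixed $\alpha$ and $b\in[0,1]$, and $N,V,A\le T$. One algorithm attains every row.*

The main obstacle is that regret cannot be observed, so the analyst cannot simply select the candidate method with the least regret. The distance between two methods, however, can be observed. Their sets are nested, so the probability that exactly one of them covers equals the difference of their coverages. We use this fact to combine calibrators that react at different speeds.

**Notation and assumptions.** A stream is a real sequence $(S_t)$ adapted to a filtration $(\mathcal F_t)$. All thresholds are predictable. An algorithm computes them from past scores and possibly an independent seed, which is included in $\mathcal F_0$. Our own algorithms are deterministic. We write $\sigma^2=\alpha(1-\alpha)$, and we drop the argument of $e_t$, $p_t$ and $R_T$ when it is the reported threshold. For a given reference, $\varepsilon(I)=\sum_{t\in I}\|F_t-G_t\|$. The symbols $C,c_0,c_1,\dots$ denote numerical constants.

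**Organization.** Section 2 analyzes a calibrator tuned to one level of complexity. Section 3 removes the tuning and enforces (LR). Section 4 gives the lower bounds and the frontier. Section 5 treats the error of individual rounds on IID data, and Section 6 discusses limitations. Appendix A contains the proofs.

## 2 Calibration with a fixed tolerance

We begin by ignoring (LR) and fixing a tolerance $y$ for how much excess error may accumulate before old data are discarded. Calibration over geometrically growing epochs appears in Scharfstein and Kuchibhotla (2026), and Liang et al. (2026) restart a quantile calibrator when a drift test fires. Algorithm 1 has the same general form. Its alarm level is the same for all block lengths, so it needs no union bound over the horizon.

> **Algorithm 1: Calibration with tolerance $y=2^j$**
>
> Repeat the following *run* indefinitely. For $l=0,1,\dots,2j$, play a *block* of at most $2^l$ rounds.
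>
> 1. If $l=0$, use the threshold $a_t=\infty$. Otherwise, throughout the block, let $a_t$ be the $\lceil(1-\alpha)2^{l-1}\rceil$-th smallest score of the preceding block.
> 2. After each round, compute the sum of $e_t(a_t)-\alpha$ over the current block. If its absolute value exceeds $c_0y$, raise an *alarm* and end the run.

**Theorem 2.1.** *There are constants $c_0,c_2$ with the following property. For every stream and every $y=2^j$, there is a random variable $X\ge0$ with $\mathbb P(X>x)\le e^{-x}$ such that, simultaneously for all $n$ and all references with $N$ pieces on the first $n$ rounds,*

$$R_n(a)\le c_2\Big(\frac ny+yN+\varepsilon([1,n])+yX\Big).$$

*Proof.* Section A.2 has the details. Each run, and each change point, costs order $y$. A run ends because it has lasted about $y^2$ rounds, or because of a change point, a deviation of order $y$ from the reference, or noise. The noise is controlled without mentioning the reference, which can therefore be chosen in hindsight. ∎

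Taking $y\approx n/\Gamma_n$ would give regret of order $\Gamma_n$, but the analyst does not know $\Gamma_n$.

## 3 Adaptive calibration with long-run coverage

For two threshold sequences $a$ and $a'$, define

$$d_t(a,a')=\sum_{s\le t}|p_s(a_s)-p_s(a'_s)|,\qquad \widehat d_t(a,a')=\sum_{s\le t}\mathbf 1\{e_s(a_s)\ne e_s(a'_s)\}.$$

Both satisfy the triangle inequality, and $\widehat d_t-d_t$ is a martingale. Also,

$$|R_t(a)-R_t(a')|\le d_t(a,a')\le R_t(a)+R_t(a').$$

By Theorem 2.1, every tolerance $y$ below the ideal one has regret of order $n/y$. Two neighboring calibrators in this range should therefore disagree only $O(n/y)$ times. We let each calibrator overrule the combination of all faster ones until it has used up an allowance of this size. A calibrator that is too slow can then do only limited harm, and the allowances of all such calibrators form a geometric series. This is a sequential relative of the comparison method of Lepski (1990).

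To enforce (LR), we override the resulting proposal when $D_t$ reaches the boundary. This device is familiar: trivial sets play the same role in Gibbs and Candès (2021), and reflection at a boundary is classical in singular control (Karatzas, 1983).

> **Algorithm 2: Adaptive calibration under (LR)**
>
> Divide time into consecutive periods of length $n=4^K$, $K=0,1,\dots$. At the start of a period, launch fresh copies $a^0,\dots,a^K$ of Algorithm 1 with tolerances $2^0,\dots,2^K$, and reset the counts $\widehat d$. At each round $t$:
>
> 1. Set $m^0_t=a^0_t$.
> 2. For $j=1,\dots,K$, set $m^j_t=a^j_t$ if $\widehat d_{t-1}(a^j,m^{j-1})<c_3n/2^j$, and $m^j_t=m^{j-1}_t$ otherwise.
> 3. Propose $m_t=m^K_t$.
> 4. Report $q_t=\infty$ if $D_{t-1}>B_t-1$, and $q_t=-\infty$ if $D_{t-1}<1-B_t$. Otherwise report the proposal.

**Theorem 3.1.** *For a suitable integer constant $c_3$, Algorithm 2 satisfies (LR), and (2) holds for every stream and every $T$. Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

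$$R_T\le\sum_{t\le T}\frac{\sigma^2}{2B_t-3}+C\,\Gamma_T+C\sqrt{T\log\frac{e\log(eT)}{\delta}}\qquad\text{for all }T\ge1.\tag{3}$$

*Proof.* See Section A.3. ∎

Since (3) holds for all $T$ on one event, it also holds at any time selected from the data. This is the sense of time-uniform PAC validity in Scharfstein and Kuchibhotla (2026).

**Practical considerations.** Algorithm 2 maintains $O(\log t)$ calibrators and needs neither the horizon nor a drift budget. The trivial sets of Step 4 are charged in full in $R_T$, so the bounds also limit how often they occur. If $B_t\equiv B$, the error count on every window of rounds is within $2B$ of its target.

## 4 Lower bounds and the Pareto frontier

The first term of (2) is paid on each individual stream, even by an algorithm that knows the law of the stream. Its order is unchanged if long-run coverage is required only in expectation, and only on that stream.

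**Theorem 4.1.** *Consider any stream and any predictable thresholds.*

*(a) If $|D_t|\le B_t$ almost surely for all $t\le T$, then*
$$\mathbb ER_T\ge\sum_{t\le T}\frac{\sigma^2}{2B_t+1}-B_T.$$

*(b) If $\mathbb E|D_t|\le B$ for all $t\le T$, then $\mathbb ER_T\ge\sigma^2T/(8B+4)-B$.*

*Proof.* See Section A.4. ∎

For example, take $B_t=2t^b$ with $0<b<1/2$. On any stream with $\mathbb E\Gamma_T=o(T^{1-b})$, the least possible expected regret is

$$(1+o(1))\,\frac{\alpha(1-\alpha)}{4(1-b)}\,T^{1-b},$$

and Algorithm 2 attains it.

The second term of (2) is the price of estimation. Its lower bound uses the standard construction by independent two-point problems; compare Besbes et al. (2015) and Liang et al. (2026).

**Theorem 4.2.** *For every algorithm and every $g\in[\sqrt T,T]$, there is a stream of independent scores with continuous CDFs such that $\Gamma_T\le g$ and $\mathbb ER_T\ge3\sigma^2g/64$. This stream has at most $g^2/T$ pieces, total drift at most $g^3/T^2$, and total distance at most $g$ from the uniform CDF.*

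*Proof.* See Section A.5. ∎

Proposition 1 and Theorems 3.1, 4.1 and 4.2 together give Table 1.

To state the frontier, let $\mathcal P_T(\gamma)$ be the class of streams with $\mathbb E\Gamma_T\le2T^\gamma$, for $\gamma\in[1/2,1]$. The smallest class contains all continuous IID streams, and the largest contains all streams. Call functions $a_{\rm lt},a_{\rm tc}:[1/2,1]\to[0,1]$ *jointly achievable* if a single algorithm satisfies, for each $\gamma$,

$$\sup_{\mathcal P_T(\gamma)}\frac{\mathbb E|D_T|}{T}=O\big(T^{-a_{\rm lt}(\gamma)}\big),\qquad \sup_{\mathcal P_T(\gamma)}\frac{\mathbb ER_T}{T}=O\big(T^{-a_{\rm tc}(\gamma)}\big).$$

**Theorem 4.3.** *Let $a^*=\sup_\gamma a_{\rm lt}(\gamma)$. The pair $(a_{\rm lt},a_{\rm tc})$ is jointly achievable if and only if*

$$a_{\rm tc}(\gamma)\le1-\max\{\gamma,a^*\}\qquad\text{for all }\gamma\in[1/2,1].$$

*Algorithm 2 with $B_t=2t^{1-a^*}$ attains the boundary for all $\gamma$ at once.*

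*Proof.* See Section A.6. ∎

At $\gamma=1/2$ this agrees with the known IID tradeoff. At level $\gamma$, the phase transition moves from $a^*=1/2$ to $a^*=\gamma$. Two further conclusions follow. Accuracy at one level never has to be exchanged for accuracy at another. Also, asking for a long-run rate only on IID data costs as much as asking for it on every sequence.

## 5 Time-uniform coverage on IID streams

A cumulative bound permits occasional poor sets. On IID data one may want every sufficiently late set to be accurate. Without (LR), time-uniform quantile calibration gives errors of order $\sqrt{\log\log t/t}$ (Howard and Ramdas, 2022; Scharfstein and Kuchibhotla, 2026). Under a tight long-run constraint, the worst rounds must exceed the optimal average error by a logarithmic factor.

**Theorem 5.1.** *Let $B_t=2t^b$ with $0<b<1/2$, and put $\kappa^*=(1/2-b)\sigma^2$.*

*(a) Every algorithm satisfying (LR) has, almost surely on every stream,*
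$$\limsup_{t\to\infty}\frac{B_t\,|p_t-\alpha|}{\log t}\ge\kappa^*.$$

*(b) For each $\kappa>\kappa^*$, there is an algorithm satisfying (LR) for which this limit superior equals $\kappa$ almost surely on every continuous IID stream. On every stream, the same algorithm has $\mathbb ER_T\le C\,\mathbb E\Gamma_T+O(T^{1-b}\log(eT))$, with an implied constant depending only on $b$ and $\kappa$.*

*Proof.* See Section A.7. For (b), we shift the level of the running sample quantile by $\kappa\log t/B_t$ in the direction that reduces $|D_t|$. We fall back on the proposal of Algorithm 2 when the two disagree too often. ∎

## 6 Discussion

We have determined the tradeoff between long-run and training-conditional coverage on a scale that joins IID and adversarial data. Up to constants, the price of the long-run constraint and the price of irregular data add, and not knowing the irregularity costs nothing further.

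The results have several limits. The scale (1) is one formalization of the transition. It counts a strongly dependent stationary stream as irregular, because the target is coverage given the entire past. The algorithms observe scores, and not only coverage indicators. The constants $c_0$ and $c_3$ come from the proofs and have not been tuned for practical use. Finally, the upper and lower bounds on the $\Gamma_T$ term match for fixed $\alpha$, and their sharp dependence on small $\alpha$ remains to be found.

## References

Angelopoulos, A. N., Barber, R. F., and Bates, S. (2024). Online conformal prediction with decaying step sizes. *ICML*.

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19.

Besbes, O., Gur, Y., and Zeevi, A. (2015). Non-stationary stochastic optimization. *Operations Research*, 63.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.

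Gui, Y., Barber, R. F., and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Howard, S. R. and Ramdas, A. (2022). Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, 28.

Karatzas, I. (1983). A class of singular stochastic control problems. *Advances in Applied Probability*, 15.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35.

Liang, J., Ren, Z., and Chen, Y. (2026). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.

Liu, M. (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.

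Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*. Academic Press.

Scharfstein, K. E. and Kuchibhotla, A. K. (2026). Time-uniform conformal and PAC prediction. arXiv:2602.06297.

[T27] Tradeoff between long-term and training-conditional coverage in online conformal prediction (2027). arXiv:2612.42565.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

## A Proofs of the main results

We use three standard facts. The first two also hold conditionally, starting from a stopping time.

- **Hoeffding (1963) and Azuma (1967).** If $M_0=0$ and the increments of a martingale $M$ lie in predictable intervals of length one, then $\mathbb P(\max_{t\le n}|M_t|\ge x)\le2e^{-2x^2/n}$.
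- **Ville (1939).** A nonnegative supermartingale started at one ever reaches $e^x$ with probability at most $e^{-x}$.
- **Robbins and Siegmund (1971).** Suppose $L_t\ge0$ is adapted and $\mathbb E[L_t\mid\mathcal F_{t-1}]\le L_{t-1}+\chi_t$, where $\chi_t\ge0$ is predictable and almost surely summable. Then $L_t$ converges almost surely to a finite limit.

Checking the two values of $e_t$ also gives the identity

$$D_t^2-D_{t-1}^2=\sigma^2+(2D_{t-1}+1-2\alpha)(e_t-\alpha).\tag{4}$$

### A.1 Proof of Proposition 1

The general bounds follow from $N\ge1$ and from using a reference with one piece. A point mass is at distance at least $1/2$ from every continuous CDF, which gives the claim for deterministic scores. The IID claim and parts 2 and 4 follow by taking $G_t=F_t$ or $G_t=G$.

For part 3, assume $V>0$ and put $\theta=(V/T)^{1/3}$. On each piece, let $G$ be the first $F_t$ of that piece, and start a new piece as soon as $\|F_t-G\|>\theta$. Each new piece uses more than $\theta$ of the drift, so $N\le1+V/\theta$. Hence

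$$\Gamma_T\le\sqrt T+\sqrt{VT/\theta}+\theta T=\sqrt T+2V^{1/3}T^{2/3}.\qquad∎$$

### A.2 Proof of Theorem 2.1

Write $R(I)=\sum_{t\in I}|p_t(a_t)-\alpha|$. We first state a bound for one run, then deduce the theorem, and then prove the bound.

**Lemma 1.** *There is a constant $c_1$, independent of $c_0$, for which the following holds. Each run has a variable $\Xi\ge0$ that is known at its end, does not depend on the reference, and satisfies $\mathbb E\exp(\Xi/(c_1y))\le2$ conditionally on the history before the run. If $I$ is an initial segment of the run and a reference has $k$ change points inside $I$, then*

$$R(I)\le\Xi+19\,\varepsilon(I)+8(c_0+3)\,yk.\tag{5}$$

*If, in addition, $k=0$ and $I$ ends with an alarm, then*

$$(c_0-4)\,y\le\Xi+12\,\varepsilon(I).\tag{6}$$

Set $c_0=2c_1+4$. Let $\Xi_r$ belong to the $r$-th run, and define

$$X=\sup_{\rho\ge0}\Big(\sum_{r\le\rho}\frac{\Xi_r}{c_1y}-\rho\Big).$$

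The exponential of the expression in parentheses is a supermartingale in $\rho$. Ville's inequality gives $\mathbb P(X>x)\le e^{-x}$.

Fix $n$ and a reference, and write $\varepsilon=\varepsilon([1,n])$. Suppose $\rho$ runs meet $[1,n]$, and set the last one aside. Of the others, at most $N-1$ contain a change point and at most $n/y^2$ complete their final block. Each remaining run satisfies (6). If there are $\rho'$ of these, then $2c_1y\rho'\le c_1y(\rho+X)+12\varepsilon$. Combining this with $\rho\le N+n/y^2+\rho'$ yields

$$\rho\le2N+\frac{2n}{y^2}+X+\frac{12\varepsilon}{c_1y}.$$

Summing (5) over the runs now gives

$$R_n(a)\le2c_1\Big(yN+\frac ny+yX\Big)+31\varepsilon+8(c_0+3)\,yN,$$

which proves the theorem. ∎

**Proof of Lemma 1.**

*Step 1: noise in the quantiles.* Fix $2\le l\le2j$ and put $h=2^{l-1}$. Let $I_l$ denote block $l$. If block $l-1$ is reached, let $H$ be the average of $F_t$ over $t\in I_{l-2}$. This CDF is measurable with respect to the history before block $l-1$. For each integer $i$ with $u_i:=1-\alpha+i/\sqrt h\in(0,1)$, define

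$$x_i=\inf\{x:H(x)\ge u_i\},\qquad \zeta_i=\sum_t\big(\mathbf 1\{S_t\le x_i\}-F_t(x_i)\big),$$

where the sum is over the $h$ rounds that begin with the first round of block $l-1$. If block $l$ is reached, set

$$W_l=\max_i\big(|\zeta_i|-|i|\sqrt h/2\big).$$

This is nonnegative because $i=0$ is allowed. Set $W_l=0$ if block $l$ is not reached, and also for $l=0,1$. Conditionally on the history before the run, the Hoeffding–Azuma inequality gives, for $s\ge0$,

$$\mathbb P(W_l>s\sqrt h)\le\sum_{i\in\mathbb Z}2e^{-2(s+|i|/2)^2}\le6e^{-2s^2}.\tag{7}$$

*Step 2: noise in the error counts.* Let $M_t=\sum_{s\le t}(e_s(a_s)-p_s(a_s))$, and let $M(J)$ be its increment over an interval $J$. Let $\tau_0$ be the time just before the run, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $|M_t-M_{\tau_i}|>2y$. Let $Q$ count those of $\tau_1,\tau_2,\dots$ that fall in the run.

A run lasts fewer than $2y^2$ rounds. Each further $\tau_i$ therefore falls in it with conditional probability at most $2e^{-4}$, and

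$$\mathbb P(Q\ge i)\le e^{-3i}.\tag{8}$$

If an interval $J$ of the run contains $v$ of the times $\tau_i$, then $|M(J)|\le4y+(2y+1)v$. Thus any $r$ disjoint intervals of the run satisfy

$$\sum_{i\le r}|M(J_i)|\le4yr+3yQ.\tag{9}$$

Now define

$$\Xi=\sum_{l=0}^{2j}\big(2\cdot2^{l/2}+4W_l\big)+3yQ.$$

Consider the Orlicz norm $\inf\{c>0:\mathbb Ee^{|\xi|/c}\le2\}$ of a variable $\xi$, under the conditional law. By (7) and (8), this norm is $O(2^{l/2})$ for $W_l$ and $O(1)$ for $Q$. Since $\sum_{l\le2j}2^{l/2}\le4y$, the triangle inequality bounds the norm of $\Xi$ by $c_1y$. None of these estimates involves $c_0$.

*Step 3: blocks away from change points.* The rest of the argument is deterministic. Restrict all blocks to $I$. Call block $l\ge2$ *clean* if $I_{l-2}\cup I_{l-1}\cup I_l$ lies in one piece of the reference. For a clean block, let $G$ be the CDF of that piece and let $a$ be the threshold of the block. Then

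$$\omega:=\|H-G\|\le2\varepsilon(I_{l-2})/h.$$

We have $H(x_i)\ge u_i$ and $H(x)<u_i$ for $x<x_i$. Continuity of $G$ therefore gives $|G(x_i)-u_i|\le\omega$. Consequently, the number $n_i$ of scores in $I_{l-1}$ that are at most $x_i$ satisfies

$$\big|n_i-h(1-\alpha)-i\sqrt h\big|\le|i|\sqrt h/2+w,\qquad w:=W_l+\varepsilon(I_{l-1})+h\omega.$$

Take the least integer $i>2w/\sqrt h$. If $u_i<1$, then $n_i>h(1-\alpha)$, so $a\le x_i$ and $G(a)\le u_i+\omega$. This last inequality is trivial if $u_i\ge1$. Likewise, if $u_{-i}>0$, then $n_{-i}<h(1-\alpha)$, so $a>x_{-i}$ and $G(a)\ge u_{-i}-\omega$. This is trivial if $u_{-i}\le0$. It follows that

$$h\,|G(a)-(1-\alpha)|\le\sqrt h+2w+h\omega.$$

Since $|I_l|\le2h$, we obtain

$$R(I_l)\le2\cdot2^{l/2}+4W_l+12\varepsilon(I_{l-2})+4\varepsilon(I_{l-1})+\varepsilon(I_l).\tag{10}$$

For $l=0,1$ we simply have $R(I_l)\le2^l\le2\cdot2^{l/2}$.

*Step 4: the other blocks.* At most $3k$ blocks with $l\ge2$ are not clean, and the change points cut them into at most $4k$ intervals. On such an interval $J$, both the threshold and the reference are constant. By the alarm rule, $|\sum_{t\in J}(e_t(a_t)-\alpha)|\le2(c_0+1)y$. Hence

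$$R(J)\le\Big|\sum_{t\in J}(p_t(a_t)-\alpha)\Big|+2\varepsilon(J)\le2(c_0+1)y+|M(J)|+2\varepsilon(J).$$

By (9), these intervals cost at most $8(c_0+3)yk+3yQ+2\varepsilon(I)$ in total. Adding the bounds of Step 3 gives (5).

Finally, suppose $k=0$ and block $l$ ends with an alarm. By Step 3 and (9),

$$c_0y<R(I_l)+|M(I_l)|\le\Xi+12\varepsilon(I)+4y,$$

which gives (6). ∎

### A.3 Proof of Theorem 3.1

We treat the proposals and the overrides in separate lemmas.

**Lemma 2.** *For each period, of length $n=4^K$, there is a variable $Y_K\ge0$ with $\mathbb P(Y_K>x)\le5e^{-x}$ such that the following holds. On every initial segment $I$ of the period, and for every reference with $N$ pieces on $I$, the regret of the proposals is at most*
$$c_4\big(\sqrt{Nn}+\varepsilon(I)+\sqrt{nY_K}\big).$$

**Lemma 3.** *Apply Step 4 of Algorithm 2 to any predictable proposals $\widetilde q$. Then (LR) holds, and*
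$$R_T\le\sum_{t\le T}\frac{\sigma^2}{2B_t-3}+4R_T(\widetilde q)+M'_T\qquad\text{for all }T,$$
*where $M'$ is a mean-zero martingale with increments bounded by $3$.*

A period that meets $[1,T]$ has $4^K\le3T$, and the sum of $2^K$ over such periods is at most $4\sqrt T$. Restrict a reference on $[1,T]$ to each period, apply Lemma 2, and take the infimum over references. This gives

$$R_T(m)\le4c_4\Gamma_T+c_4\sum_{K:\,4^K\le3T}2^K\sqrt{Y_K}\qquad\text{for all }T.\tag{11}$$

The last term has expectation $O(\sqrt T)$, and $\Gamma_T\ge\sqrt T$. Lemma 3 now gives (2).

For (3), a union bound shows that, with probability at least $1-\delta/2$,

$$Y_K\le\log\big(10(K+1)(K+2)/\delta\big)\quad\text{for all }K.$$

Next apply the Hoeffding–Azuma inequality to $\max_{t\le2^k}|M'_t|$, with failure probability $\delta/(2(k+1)(k+2))$ for each $k\ge0$. Substituting these bounds into (11) and Lemma 3 proves (3). ∎

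**Proof of Lemma 2.** All sums in this proof start at the beginning of the period. A Bernoulli variable $\xi$ with mean $\pi$ has $\mathbb Ee^{\xi}\le e^{2\pi}$ and $\mathbb Ee^{-\xi}\le e^{-\pi/2}$. So, for any two threshold sequences, $\exp(\widehat d_t-2d_t)$ and $\exp(d_t/2-\widehat d_t)$ are supermartingales.

Let $X_j$ be the variable from Theorem 2.1 for $a^j$. Define

$$X'_j=\sup_t\big\{\widehat d_t(a^j,a^{j-1})-2d_t(a^j,a^{j-1})\big\},\qquad X''_j=\sup_t\big\{\tfrac12d_t(m^K,m^j)-\widehat d_t(m^K,m^j)\big\},$$

with $X'_0=0$. Each of these variables exceeds $x$ with probability at most $e^{-x}$. Therefore

$$Y_K:=\max_{0\le j\le K}\big(\max\{X_j,X'_j,X''_j\}-(K-j)\big)$$

is nonnegative and satisfies $\mathbb P(Y_K>x)\le3\sum_{i\ge0}e^{-x-i}\le5e^{-x}$.

Fix $I$ and a reference, evaluate all regrets and distances on $I$, and put

$$\Lambda=\sqrt{Nn}+\varepsilon(I)+\sqrt{nY_K}.$$

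If $\Lambda>n$, the claim is trivial. Otherwise let $j^*=\lfloor\log_2(n/\Lambda)\rfloor$. Since $\Lambda\ge\sqrt n$, we have $0\le j^*\le K$.

Let $j\le j^*$ and $y=2^j$, so that $\Lambda\le n/y$. Then $\varepsilon(I)\le n/y$, and both $N$ and $Y_K$ are at most $\Lambda^2/n\le n/y^2$. Also $K-j\le4^{K-j}=n/y^2$. Thus $X_j,X'_j,X''_j\le2n/y^2$, and Theorem 2.1 gives

$$R(a^j)\le5c_2n/2^j.$$

For $1\le j\le j^*$, it follows that

$$\widehat d(a^j,a^{j-1})\le2\big(R(a^j)+R(a^{j-1})\big)+X'_j\le(30c_2+2)\,n/2^j.$$

Choose an integer $c_3>30c_2+2$. By induction on $j$, no allowance up to level $j^*$ is exhausted on $I$. Hence $m^{j^*}=a^{j^*}$ throughout $I$.

At every level, the construction ensures $\widehat d(m^j,m^{j-1})\le c_3n/2^j$. Summing over $j>j^*$ gives $\widehat d(m^K,m^{j^*})\le c_3n/2^{j^*}$. Therefore

$$R(m^K)\le R(a^{j^*})+2\widehat d(m^K,m^{j^*})+2X''_{j^*}\le(5c_2+2c_3+4)\,n/2^{j^*}.$$

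The lemma follows because $n/2^{j^*}<2\Lambda$. ∎

**Proof of Lemma 3.** Each step changes $D$ by at most one. A round without an override starts from $|D_{t-1}|\le B_t-1$. A round with an override starts from $|D_{t-1}|>1$ and moves toward zero. By induction, (LR) holds.

Put $w_t=1/(2B_t-3)$ and $\theta_t=w_t(2D_{t-1}+1-2\alpha)$. Since $w_t$ is nonincreasing, summation by parts and (4) give

$$0\le\sum_{t\le T}w_t(D_t^2-D_{t-1}^2)=\sigma^2\sum_{t\le T}w_t+\sum_{t\le T}\theta_t(e_t-\alpha).$$

An override at the upper boundary has $\theta_t\ge1$ and $e_t=p_t=0$. One at the lower boundary has $\theta_t\le-1$ and $e_t=p_t=1$. In both cases $\theta_t(e_t-\alpha)\le-|p_t-\alpha|$.

In every other round, $|\theta_t|\le(2B_t-1)/(2B_t-3)\le3$, and so

$$\theta_t(e_t-\alpha)\le3|p_t(\widetilde q_t)-\alpha|+\theta_t(e_t-p_t).$$

Let $M'_T$ be the sum of $\theta_t(e_t-p_t)$ over these rounds. It is a martingale because overrides are predictable. The overrides thus cost at most $\sigma^2\sum_{t\le T}w_t+3R_T(\widetilde q)+M'_T$, and the other rounds cost at most $R_T(\widetilde q)$. ∎

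### A.4 Proof of Theorem 4.1

(a) Let $v_t=\mathbb ED_t^2$ and $w_t=1/(2B_t+1)$. Taking expectations in (4) gives

$$\mathbb E|p_t-\alpha|\ge\sigma^2w_t-w_t(v_t-v_{t-1}).$$

Since $w_t$ is nonincreasing, the sum $\sum_{t\le T}w_t(v_t-v_{t-1})$ is nondecreasing in each of $v_1,\dots,v_T$. With $B_0=0$, it is therefore at most

$$\sum_{t\le T}w_t(B_t^2-B_{t-1}^2)\le\sum_{t\le T}(B_t-B_{t-1})=B_T.$$

Summing the first inequality over $t$ proves (a).

(b) Put $L=2B+1$. Let $\phi(x)=x^2/(2L)$ for $|x|\le L$ and $\phi(x)=|x|-L/2$ otherwise. This function is convex and 1-Lipschitz. Using (4) when $|D_{t-1}|\le2B$, and convexity otherwise, we get

$$\mathbb E[\phi(D_t)-\phi(D_{t-1})\mid\mathcal F_{t-1}]\ge\frac{\sigma^2}{2L}\mathbf 1\{|D_{t-1}|\le2B\}-|p_t-\alpha|.$$

By Markov's inequality, the indicator has mean at least $1/2$. Summing gives $B\ge\mathbb E\phi(D_T)\ge\sigma^2T/(4L)-\mathbb ER_T$. ∎

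### A.5 Proof of Theorem 4.2

Set $N=\lfloor g^2/T\rfloor$, $\ell=\lceil T/N\rceil$ and $\Delta=\sigma^2/(4\sqrt\ell)$. Then $T^2/g^2\le\ell\le4T^2/g^2$.

Let $F^\pm$ be the piecewise linear CDF through $(0,0)$, $(1-\alpha,1-\alpha\pm\Delta)$ and $(1,1)$. Cut the rounds into at most $N$ intervals of length at most $\ell$, and give each interval a sign. Draw the scores independently, using on each interval the CDF with its sign.

For every choice of signs, $\Gamma_T\le\sqrt{NT}\le g$. The total drift is at most $2N\Delta\le g^3/T^2$, and the total distance from the uniform CDF is $T\Delta\le g$.

By considering $q\ge1-\alpha$ and $q<1-\alpha$ separately, we see that every threshold satisfies

$$|F^+(q)-(1-\alpha)|+|F^-(q)-(1-\alpha)|\ge\Delta.$$

Bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$\mathrm{KL}(F^+\|F^-)\le\frac{4\Delta^2}{(\alpha+\Delta)(1-\alpha-\Delta)}\le\frac{8\Delta^2}{\sigma^2}\le\frac1{8\ell}.$$

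Now choose the signs independently and uniformly. Fix $t$, and condition on all signs except that of the interval containing $t$. By Pinsker's inequality, the two possible laws of the past are within $1/4$ in total variation. The average loss at round $t$ is therefore at least $(\Delta/2)(1-1/4)$. Hence some fixed choice of signs has

$$\mathbb ER_T\ge3T\Delta/8\ge3\sigma^2g/64.\qquad∎$$

### A.6 Proof of Theorem 4.3

With $B_t=2t^{1-a^*}$, Theorem 3.1 gives $|D_T|/T\le2T^{-a^*}$ on every sequence. It also gives $\mathbb ER_T=O(T^{\max\{\gamma,a^*\}})$ uniformly on $\mathcal P_T(\gamma)$. This proves sufficiency.

For necessity, Theorem 4.2 with $g=T^\gamma$ gives $a_{\rm tc}(\gamma)\le1-\gamma$. This is all that is needed if $a^*\le1/2$.

Otherwise, take any $\gamma'$ with $a:=a_{\rm lt}(\gamma')>1/2$. The IID uniform stream belongs to every class at every horizon. On this stream, $\max_{t\le T}\mathbb E|D_t|=O(T^{1-a})$. Theorem 4.1(b) then gives $\mathbb ER_T=\Omega(T^a)$, so $a_{\rm tc}(\gamma)\le1-a$ for every $\gamma$. Taking the supremum over $\gamma'$ completes the proof. ∎

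### A.7 Proof of Theorem 5.1

**Part (a).** Enlarge the probability space with independent uniform variables $U'_t$. Put $U_t=p_tU'_t$ if $e_t=1$, and $U_t=p_t+(1-p_t)U'_t$ otherwise. Then $U_t$ is uniform and independent of the enlarged past, and $e_t=\mathbf 1\{U_t\le p_t\}$ almost surely.

Fix $0<\kappa<\kappa^*$. For large $T$, let

$$T'=T+\lfloor T/\log T\rfloor,\qquad B=B_{T'},\qquad \eta=\kappa\log T/B_T,\qquad \ell=\lceil B/\eta\rceil.$$

Let $E_T$ be the event that $|p_t-\alpha|\le\eta$ throughout $(T,T']$. This window contains $T^{1-2b+o(1)}$ disjoint intervals of length $\ell$. Call such an interval *extreme* in either of two cases:

- $D\ge0$ just before it, and $\sum_t\mathbf 1\{U_t\le\alpha-\eta\}>\alpha\ell+B$ over the interval.
- $D<0$ just before it, and $\sum_t\mathbf 1\{U_t\le\alpha+\eta\}<\alpha\ell-B$ over the interval.

On $E_T$, an extreme interval would violate (LR).

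Given the past, being extreme is a binomial deviation of $z$ standard deviations, where

$$z^2=(1+o(1))\frac{4B^2}{\sigma^2\ell}=(1+o(1))\frac{4\kappa\log T}{\sigma^2}.$$

The classical moderate deviation estimate, which follows from Stirling's formula, gives such a deviation probability $\exp(-(1+o(1))z^2/2)$ whenever $z\to\infty$, $z=o(\ell^{1/6})$, and the success probability stays bounded away from $0$ and $1$. These conditions hold here. Hence

$$\mathbb P(E_T)\le\exp\big(-T^{\,1-2b-2\kappa/\sigma^2+o(1)}\big)\longrightarrow0.$$

The sequence $\log t/B_t$ is eventually decreasing. So if $|p_t-\alpha|\le\kappa\log t/B_t$ for all large $t$, then $E_T$ holds for all large $T$. By Fatou's lemma, this has probability zero. Letting $\kappa\uparrow\kappa^*$ proves (a).

**Part (b).** Put $\eta_t=\kappa\log t/B_t$ and $\Sigma_t=\sum_{s\le t}\eta_s$, which has order $t^{1-b}\log t$. Let $\iota_t=1$ if $D_{t-1}\ge0$ and $\iota_t=-1$ otherwise, and set $v_t=1-\alpha+\iota_t\eta_t$.

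Let $r_t$ be the $\lceil(t-1)v_t\rceil$-th smallest past score. If $t=1$ or $v_t\notin(0,1)$, set $r_t=\infty$. Let $m$ be the proposal sequence of Algorithm 2. Counting disagreements from round one, propose

$$\widetilde q_t=\begin{cases}r_t&\text{if }\widehat d_{t-1}(r,m)\le3\Sigma_t,\\ m_t&\text{otherwise,}\end{cases}$$

and apply Step 4 of Algorithm 2.

By considering the last round at which the first case applies, we see that $\widehat d_T(\widetilde q,m)\le3\Sigma_T+1$. Thus $\mathbb ER_T(\widetilde q)\le\mathbb ER_T(m)+3\Sigma_T+1$. Inequality (11) and Lemma 3 give (LR) and the claimed regret bound.

Now suppose the scores are IID with continuous CDF $F$. We use the order-statistic argument with summable failure probabilities from Scharfstein and Kuchibhotla (2026). The coverage $F(r_t)$ is one of two uniform order statistics, and Hoeffding's inequality gives

$$\mathbb P\big(|U_{\lceil nv\rceil:n}-v|>u\big)\le2e^{-2nu^2}.$$

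Take $n=t-1$ and $u=\sqrt{\log t/n}=o(\eta_t)$. By the Borel–Cantelli lemma, almost surely,

$$p_t(r_t)=\alpha-(1+o(1))\,\iota_t\eta_t.\tag{12}$$

By (11) and the tail bounds on $Y_K$, we also have $R_t(m)=O(\sqrt{t\log\log t})=o(\Sigma_t)$ almost surely. Ville's inequality gives $\sup_t\{\widehat d_t(r,m)-2d_t(r,m)\}<\infty$. Hence $\widehat d_t(r,m)\le(2+o(1))\Sigma_t$, and eventually $\widetilde q_t=r_t$. It remains to show that the overrides stop.

Choose constants such that

$$1-2b<\theta<\theta'<2\kappa/\sigma^2,\qquad \sigma^2/2<\nu<\kappa/\theta',\qquad \sigma^2/(2\nu)<\tau<1.$$

Put $\lambda_t=\theta'\log t/B_t$, which eventually decreases to zero. Call round $t$ *regular* if $\iota_t(\alpha-p_t)\ge\nu\lambda_t$. This is a predictable event. Late overrides are regular, so by (12) almost surely all but finitely many rounds are regular.

Consider a regular round, and write $\lambda=\lambda_t\le1$, $D=D_{t-1}$ and $\mu=|p_t-\alpha|$. The conditional second moment of $e_t-\alpha$ is at most $\sigma^2+\mu$. The addition formula for $\cosh$ and Taylor's theorem give

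$$\mathbb E[\cosh(\lambda D_t)\mid\mathcal F_{t-1}]-\cosh(\lambda D)\le\cosh(\lambda D)\Big[\frac{\sigma^2\lambda^2}2+2\lambda^3-\lambda\mu\Big(\tanh(\lambda|D|)-\frac\lambda2\Big)\Big].$$

If $\tanh(\lambda|D|)\ge\tau$, the bracket is negative for large $t$, because $\mu\ge\nu\lambda$ and $\nu\tau>\sigma^2/2$. Otherwise the right side is at most $3\lambda^2/\sqrt{1-\tau^2}$.

Let $L_t=t^{-\theta}\cosh(\lambda_tD_t)$. In all regular rounds after a deterministic time,

$$\mathbb E[L_t\mid\mathcal F_{t-1}]\le L_{t-1}+\frac{3\lambda_t^2\,t^{-\theta}}{\sqrt{1-\tau^2}}.$$

The added terms are summable because $\theta+2b>1$. In the almost surely finitely many other rounds, take $\chi_t=\mathbb E[L_t\mid\mathcal F_{t-1}]$ as the added term. The Robbins–Siegmund theorem shows that $L_t$ is almost surely bounded. Therefore

$$\limsup_{t\to\infty}|D_t|/B_t\le\theta/\theta'<1.$$

Since $B_t\to\infty$, only finitely many overrides occur. Eventually $q_t=r_t$, and (12) proves (b). ∎
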